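\documentclass[preprint,12pt,3p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dl}{\mathsf{d}}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}

\begin{document}
\begin{frontmatter}

\title{Exponential bounds for testing semiconvergence of multi-step
alternating iteration schemes for singular linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shekhar and Sharma [arXiv:2305.04569] gave conditions under which
semiconvergence results for two-step alternating schemes extend to three
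steps. We ask how many steps must be tested before all alternating schemes
formed from given splittings of an irreducible singular $M$-matrix are known
to be semiconvergent. If the matrix has at most $N$ nonzero off-diagonal
entries, the worst-case answer is $((3+\sqrt5)/2)^{N+o(N)}$, both for
Gauss--Seidel splittings and for all $M$-splittings. For weak regular
splittings of type I, a known bound for stochastic matrices gives the base $3$
instead. Two Gauss--Seidel splittings already force an exponential number of
steps, and deciding whether all their schemes are semiconvergent is
PSPACE-complete. In contrast, single steps suffice for $M$-splittings when the
zero pattern is symmetric. An example of order seven shows that a three-step
Gauss--Seidel scheme can fail although all shorter schemes are semiconvergent.
\end{abstract}
\end{frontmatter}

\section{Introduction}

The stationary distribution of an irreducible Markov chain is found from a
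consistent linear system
\begin{equation}\label{sys}
Ax=b,
\end{equation}
in which $A\in\R^{n\times n}$, $n\ge2$, is an irreducible singular $M$-matrix
(see \cite{bp}). Throughout this article, $A$ is such a matrix. A splitting
$A=U-V$, with $U$ nonsingular, defines the step $x\mapsto U^{-1}Vx+U^{-1}b$.
It is called
\begin{enumerate}
\item {\it weak regular of type I} if $U^{-1}\ge0$ and $U^{-1}V\ge0$,
\item {\it regular} if $U^{-1}\ge0$ and $V\ge0$,
\item an {\it $M$-splitting} if $U$ is a nonsingular $M$-matrix and $V\ge0$
\cite{schneider},
\item a {\it Gauss--Seidel splitting} if, for some linear order $\prec$ of the
unknowns, $v_{ij}=-a_{ij}$ when $i\prec j$ and $v_{ij}=0$ otherwise.
\end{enumerate}
Each class contains the next. The $M$-splittings also include those of the
Jacobi method, the block Jacobi and block Gauss--Seidel methods, and their
underrelaxed versions.

Benzi and Szyld \cite{bs} studied schemes that alternate between two
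splittings, and Nandi {\it et al.} \cite{nandi} introduced the three-step
scheme. More generally, let $A=U_a-V_a$, $a\in\Lambda$, be a finite family of
splittings, and put $H_a=U_a^{-1}V_a$. A word $w=w_0\cdots w_{m-1}$ over
$\Lambda$ defines the {\it $m$-step alternating scheme}
\begin{equation}\label{scheme}
x^{k+1}=\cH x^k+\hat b,\qquad \cH=H_{w_0}H_{w_1}\cdots H_{w_{m-1}},
\end{equation}
which performs the step $w_{m-1}$ first and the step $w_0$ last. The scheme is
{\it semiconvergent} if it converges to a solution of \eqref{sys} for every
$x^0$. Otherwise we say that the scheme, or the word, {\it fails}.

Shekhar and Sharma \cite{ss} considered three splittings $A=K-L=U-V=X-Y$. For
regular splittings, their Theorems 4.5 and 4.7 assume that $K+X-A+YU^{-1}L$ is
nonsingular, and that either $\cH$ has a positive diagonal or the iteration is
shifted. For quasi-weak regular splittings, their Theorem 4.9 passes instead
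from the semiconvergence of shorter schemes to that of the three-step scheme,
under index conditions. For the matrices considered here, however, a
quasi-weak regular splitting solves \eqref{sys} in one step
(Remark~\ref{quasi}). This raises the question of how far one can pass from
short schemes to long ones for the splittings used in practice.

To measure this, let $\ell_{GS}(N)$ be the least $\ell\ge1$ with the following
property: for every $A$ with at most $N$ nonzero off-diagonal entries and
every family of Gauss--Seidel splittings of $A$, if all schemes with at most
$\ell$ steps are semiconvergent, then all schemes are. Define $\ell_M(N)$ and
$\ell_{WR}(N)$ in the same way for $M$-splittings and for weak regular
splittings of type I. The number of nonzero off-diagonal entries is at least
$n$, and it is proportional to the cost of one Gauss--Seidel step.

The closest earlier results are the following. Schneider \cite{schneider}
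determined the period of the iteration matrix of a single $M$-splitting from
the cycles in the graph of $A$. For arbitrary stochastic matrices of order
$n$, Paz \cite{paz} showed that products of length less than $3^n/2$ decide
whether all infinite products converge to rank one, and Chevalier {\it et al.}
\cite{chj} found the exact length to which periodic products must be tested.
Blondel and Olshevsky \cite{bo} proved that the decision problem is NP-hard
for two stochastic matrices. In those constructions the matrices are chosen
freely, whereas the Gauss--Seidel steps of a fixed system differ only in the
order of the unknowns.

Our main result is that, with $\varphi=(1+\sqrt5)/2$,
\begin{equation}\label{main}
\lim_{N\to\infty}\ell_{GS}(N)^{1/N}=\lim_{N\to\infty}\ell_M(N)^{1/N}
=\varphi^2=2.618\ldots.
\end{equation}
The corresponding limit for $\ell_{WR}$ is $3$, as we deduce from \cite{chj}.
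We also obtain an exponential lower bound, with an unspecified base, for
families of two Gauss--Seidel splittings. The same construction strengthens
the NP-hardness in \cite{bo} to PSPACE-completeness, even for these special
pairs of stochastic matrices.

Section~\ref{sec2} fixes the notation and expresses semiconvergence in terms
of a graph. Section~\ref{sec3} proves the upper bound in \eqref{main} and
treats symmetric zero patterns and weak regular splittings.
Section~\ref{sec4} contains a three-step example and the two lower bounds.

\section{Preliminaries}\label{sec2}

We write $\mathcal R(B)$, $\mathcal N(B)$ and $B^{\#}$ for the range, null
space and group inverse of a matrix $B$, and $\one$ for the vector of ones.
Intervals are intervals of integers. For a statement $E$, the number $\chi(E)$
is $1$ if $E$ holds and $0$ otherwise.

The matrix $A$ has property $c$, has rank $n-1$, and has positive left and
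right null vectors \cite[Theorem 6.4.16]{bp}. A positive diagonal similarity
preserves all the notions above, so we assume $A\one=0$. Each $H_a$ is then
stochastic. The error in \eqref{scheme} is multiplied by $\cH$ at each
iteration. Hence the scheme is semiconvergent if and only if $\cH^k$ tends to
a matrix with equal rows.

\begin{remark}\label{quasi}
The definition of a quasi-weak regular splitting of type I in \cite{ss}
requires $H(I-H)(I-H)^{\#}\ge0$, where $H=U^{-1}V$. This matrix annihilates
$\one$, so it is zero. Thus $H^2=H$, and one step gives a solution. For type
II, apply the same argument to $VU^{-1}$ and the positive left null vector
of $A$.
\end{remark}

The sharp bound for arbitrary stochastic matrices is recalled next.

\begin{theorem}\label{chjthm}\textnormal{(\cite[Theorems 4 and 5]{chj})}\\
Let $n\ge2$ and
$p^*(n)=\binom{n}{\lfloor n/3\rfloor}\big(2^{n-\lfloor n/3\rfloor-1}-1\big)$.
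For a finite set of stochastic matrices of order $n$, all left-infinite
products converge to matrices of rank one if and only if those of period at
most $p^*(n)$ do. For some such set, the least period of a product without
this property is $p^*(n)$.
\end{theorem}

Let $G$ be the strongly connected graph with an arc $u\to v$ whenever
$a_{uv}<0$. Suppose that the splittings are $M$-splittings, and extend the
word $w$ periodically to $(w_t)_{t\in\Z}$. We call $t$ the {\it time}.
Following the description of one $M$-splitting in \cite{schneider}, define a
graph $G_w$ on the {\it nodes} $(u,t)$ with the arcs
\[
(u,t)\to(v,t)\ \text{ if }(U_{w_t})_{uv}<0,\qquad
(u,t)\to(v,t+1)\ \text{ if }(V_{w_t})_{uv}>0 .
\]
If $u\ne v$, such an arc lies over an arc $u\to v$ of $G$, and we call it a
{\it lift} of that arc. Every arc of $G$ has at least one lift at every time.
The entry $(U_a^{-1})_{uv}$ is positive exactly when $u=v$ or $v$ can be
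reached from $u$ along negative entries of $U_a$. Therefore
$(H_{w_s}\cdots H_{w_{t-1}})_{uv}>0$ if and only if $G_w$ has a path from
$(u,s)$ to $(v,t)$ whose last arc raises the time. In particular, every node
has a path to every later time.

A set of nodes is {\it closed} if no arc leaves it. The next lemma is a form
of the avoiding sets condition of \cite{bo}.

\begin{lemma}\label{closed}
A word $w$ of $M$-splittings fails if and only if $G_w$ has two disjoint
nonempty closed sets. These sets can be chosen periodic in time, with a period
$P$ that is a multiple of $m$.
\end{lemma}

\begin{proof}
If the scheme is semiconvergent, a fixed column $v$ of $\cH^k$ is positive for
all large $k$. Every nonempty closed set then contains $(v,km)$ for all large
$k$.

If the scheme fails, $\cH$ has two closed classes or a periodic closed class.
So some power $\cH^d$ has two disjoint nonempty closed sets of states $S_0$
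and $T_0$. Put $P=dm$, and let $S$ and $T$ be the sets of nodes reachable from
$S_0\times P\Z$ and $T_0\times P\Z$. They are closed and periodic. If they had
a common node, we could follow a path from it until it first reaches a later
time in $P\Z$, and this would give a state in $S_0\cap T_0$.
\end{proof}

\section{An upper bound for $M$-splittings}\label{sec3}

Fix a failing word $w$ of $M$-splittings, and take $S,T,P$ from
Lemma~\ref{closed}. We may assume that $S$ and $T$ are minimal among the
nonempty closed sets of period $P$. The nodes with a predecessor in $S$ form
such a set inside $S$. Hence every node of $S$ has a predecessor in $S$, and
the same holds for $T$.

We regard $S$ and $T$ as two colours. Both occur at every vertex $v$, because
$G$ is strongly connected. List the times $t$ for which $(v,t)$ is coloured in
increasing order, and cut the list at every change of colour. The smallest
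interval containing one part of the list is a {\it block} of $v$. Number the
blocks $[l_j(v),r_j(v)]$, $j\in\Z$, in increasing order, so that the even ones
have colour $S$. The following lemma shows that an arc can neither split nor
merge blocks.

\begin{lemma}\label{blocks}
$(i)$ All vertices have the same number of blocks per period.\\
$(ii)$ For every arc $u\to v$ there is an even integer $c=c(u,v)$ such that
every lift starting in block $j$ of $u$ ends in block $j+c$ of $v$. In
particular,
\begin{equation}\label{ends}
l_{j+c}(v)\le l_j(u)+1,\qquad r_j(u)\le r_{j+c}(v).
\end{equation}
$(iii)$ An arc $(u,t)\to(u,t+1)$ starting in a block ends in the same block.\\
$(iv)$ If $u\to v$ is the only arc entering $v$, then $l_j(u)\le l_{j+c}(v)$.
\end{lemma}

\begin{proof}
Let $u\to v$ be an arc. In each block of $u$ choose a coloured time $t_j$ and
a lift $(u,t_j)\to(v,t_j')$, making the choices periodically. Then
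$t_j'\le t_j+1\le t_{j+1}\le t_{j+1}'$, and the nodes $(v,t_j')$ have
alternating colours. They therefore lie in distinct blocks of $v$. Thus $v$
has at least as many blocks per period as $u$, and strong connectivity gives
$(i)$.

By $(i)$, every block of $v$ contains exactly one $t_j'$. So $t_j'$ lies in
block $j+c$ for a fixed even $c$. The value of $c$ is unchanged if we alter
the choices for the even blocks only, or for the odd blocks only. It is
therefore independent of all choices. This proves $(ii)$ for lifts starting at
coloured times, and these include both ends of each block. A lift starting
strictly between $l_j(u)$ and $r_j(u)$ ends in $[l_j(u)+1,r_j(u)]$, hence
between the ends of two lifts already treated. This proves $(ii)$.

An arc from $(u,r_j(u))$ to $(u,r_j(u)+1)$ would give both nodes the same
colour, contrary to the definition of a block. This proves $(iii)$. Finally,
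$(v,l_{j+c}(v))$ has a predecessor of its own colour, and this predecessor
cannot be $(v,l_{j+c}(v)-1)$. Under the assumption of $(iv)$ it is a node
$(u,t)$ with $t\le l_{j+c}(v)$, and $t$ lies in block $j$ by $(ii)$.
\end{proof}

We now bound the length of a shortest failing word.

\begin{theorem}\label{upper}
Let $A$ have order $n$ and $N$ nonzero off-diagonal entries. If a family of
$M$-splittings of $A$ has a failing scheme, then it has one with
\[
m\le\frac4{\sqrt5}\,\varphi^{2n}\Big(\frac{\varphi^4}5\Big)^{N-n}
<2\varphi^{2N}
\]
steps.
\end{theorem}

\begin{proof}
Let $w$ be a shortest failing word. Define $\eta_t(v)\in\Z/4\Z$ to be $2j$ if
$t$ lies in block $j$ of $v$, and $2j+1$ if $r_j(v)<t<l_{j+1}(v)$. By
Lemma~\ref{blocks}, the nodes with $\eta=0$ form a closed set, and so do those
with $\eta=2$. Both sets contain nodes at every time. If $\eta_s=\eta_t$ with
$0\le s<t<m$, then $H_{w_s}\cdots H_{w_{t-1}}$ has two disjoint nonempty
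closed sets of states, so a shorter word fails. Hence
$\eta_0,\dots,\eta_{m-1}$ are distinct, and it remains to count the possible
functions $\eta_t$.

Let $u\to v$ be an arc. Write $[l_j,r_j]$ for block $j$ of $u$ and
$[l_j',r_j']$ for block $j+c(u,v)$ of $v$. If $l_j\le t\le r_j$, then
\eqref{ends} gives $r_{j-1}'\le t\le r_j'$. If $r_j<t<l_{j+1}$, it gives
$l_j'\le t<r_{j+1}'$. Since $c(u,v)$ is even,
\begin{align}
\eta_t(u)=2j&\ \Longrightarrow\ \eta_t(v)\in\{2j-2,\,2j-1,\,2j\},\label{even}\\
\eta_t(u)=2j+1&\ \Longrightarrow\ \eta_t(v)\in\{2j,\,2j+1,\,2j+2\}.\label{odd}
\end{align}
If $v$ has in-degree one, Lemma~\ref{blocks}$(iv)$ excludes $2j+2$ in
\eqref{odd}.

Consider a path $v_0\to\dots\to v_s$ in which $v_2,\dots,v_s$ have in-degree
one, and fix the value at $v_0$. Let $E_s$ and $O_s$ count the assignments
allowed by these rules that have an even and an odd value at $v_s$. Then
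\[
(E_1,O_1)=(2,1),\qquad E_{s+1}=2E_s+O_s,\qquad O_{s+1}=E_s+O_s.
\]
So $E_s+O_s$ is the Fibonacci number $F_{2s+2}$, which is less than
$(\varphi^2/\sqrt5)\varphi^{2s}$.

Take a spanning tree of $G$ directed away from a root. Each leaf is the tail
of an arc outside the tree, so there are at most $N-n+1$ leaves. The arcs of
the tree thus split into at most $N-n+1$ paths, each starting at the root or
on an earlier path. At most $N-n$ vertices have in-degree greater than one in
$G$. Cutting the paths in front of the arcs entering these vertices gives at
most $2(N-n)+1$ paths of the kind just considered, with $n-1$ arcs in total.
There are four values at the root, so
\[
m\le4\varphi^{2(n-1)}\big(\varphi^2/\sqrt5\big)^{2(N-n)+1}.
\]
This is the first bound. The second follows from $\varphi^4/5<\varphi^2$.
\end{proof}

Much more is true when the zero pattern is symmetric, as it is for the random
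walk treated in \cite{ss}.

\begin{theorem}\label{symm}
Suppose that $a_{uv}\ne0$ if and only if $a_{vu}\ne0$. A scheme formed from
$M$-splittings of $A$ is semiconvergent if at least one of its steps is
semiconvergent as a single-step scheme.
\end{theorem}

\begin{proof}
Suppose that $w$ fails. A round trip $u\to v\to u$ takes between zero and two
units of time, and raises the block number by the even integer
$c(u,v)+c(v,u)\ge0$.

If this integer is always zero, \eqref{ends} shows that corresponding blocks
of adjacent vertices have the same right end. Some time $t$ is then the right
end of a block at every vertex. By Lemma~\ref{blocks}, no arc goes from time
$t$ to time $t+1$, which is impossible.

Hence some vertex $u$ satisfies $l_{j+2}(u)\le l_j(u)+2$ for all $j$. It has
$P$ blocks per period, and so does every vertex. Thus every node is coloured,
and the colour at each vertex changes at every time. Each $H_{w_t}$ therefore
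interchanges two disjoint nonempty sets of states, and fails on its own.
\end{proof}

The next result shows that Theorem~\ref{upper} does not extend to weak regular
splittings.

\begin{theorem}\label{weak}
For $N\ge3$ we have $\ell_{WR}(N)=p^*(N)=3^{N+o(N)}$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{chjthm}, since $n\le N$ and $p^*$ is
nondecreasing. Conversely, let $I-A$ be a cyclic permutation matrix of order
$N$, and let $H$ belong to an extremal set in Theorem~\ref{chjthm}. As
$p^*(N)>1$, the powers of $H$ tend to a matrix of rank one. Put
$Z=(I-H)A^{\#}+s\one\one^t$, with $s>0$ so large that $Z\ge0$. Then $ZA=I-H$
and $Z\one=sN\one$. The range of $Z$ contains the hyperplane
$\mathcal R(I-H)$ and the vector $\one$ outside it, so $Z$ is nonsingular.
The choice $U=Z^{-1}$ gives a weak regular splitting of type I with iteration
matrix $H$. The asymptotic formula follows from Stirling's formula.
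\end{proof}

\section{Lower bounds for Gauss--Seidel splittings}\label{sec4}

We begin with three steps. The following example shows that the positive
diagonal in \cite[Theorem 4.5]{ss} cannot be replaced by the semiconvergence
of all shorter schemes.

\begin{example}\label{seven}
Let $A$ be the matrix with unit diagonal of the system
\[
x_1=\tfrac12(x_2+x_3),\quad x_2=x_4,\quad x_3=x_4,\quad x_4=x_5,\quad
x_5=x_6,\quad x_6=x_7,\quad x_7=x_1 .
\]
The orders $a=(5,6,7,1,2,4,3)$, $b=(3,5,6,7,1,2,4)$ and $c=(3,6,7,1,2,4,5)$
give
\begin{align*}
H_ax&=\big(\tfrac12(x_2+x_3),\,x_4,\,x_6,\,x_6,\,x_6,\,x_7,\,x_1\big)^t,\\
H_bx&=\big(\tfrac12(x_2+x_4),\,x_4,\,x_4,\,x_6,\,x_6,\,x_7,\,x_1\big)^t,\\
H_cx&=\big(\tfrac12(x_2+x_4),\,x_4,\,x_4,\,x_5,\,x_7,\,x_7,\,x_1\big)^t.
\end{align*}
In the graphs of these matrices and of $H_aH_b$, $H_aH_c$ and $H_bH_c$, every
vertex reaches vertex $7$. That vertex lies on cycles of lengths $4$ and $5$
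in the first three graphs, $2$ and $5$ in the fourth, and $2$ and $3$ in the
last two. Interchanging two factors does not affect semiconvergence, so all
single-step and two-step schemes are semiconvergent. However,
$\cH=H_aH_bH_c$ satisfies
\[
\cH x=\big(x_5,\,x_7,\,x_1,\,x_1,\,x_1,\,\tfrac12(x_2+x_4),\,
\tfrac12(x_4+x_5)\big)^t .
\]
Its characteristic polynomial is $\lambda^5(\lambda^2-1)$, so this three-step
scheme fails.

The nonsingularity hypothesis of \cite{ss} holds here. Write the splittings
$c,b,a$ as $K-L$, $U-V$, $X-Y$, and put
\[
Z=X^{-1}(K+X-A+YU^{-1}L)K^{-1}=X^{-1}(I+YU^{-1}+YU^{-1}VK^{-1}).
\]
Then $ZA=I-\cH$ and $Z\one>0$. The hyperplane $\mathcal R(I-\cH)$ is given by
$x_1+x_5=0$, so it does not contain $Z\one$. Hence $Z$ is nonsingular.
\end{example}

Longer examples are built from networks. A {\it network} is a strongly
connected directed multigraph, with loops allowed and with a distinguished
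vertex $o$, in which each arc has been replaced by a directed path called a
{\it branch}. Each letter of $\Lambda$ {\it marks} some arcs. An arc marked by
all letters is a {\it delay}, and we require every branch to contain a delay.

Given a word $w$, a walk that enters an arc at time $t$ leaves it at time
$t+1$ if $w_t$ marks it, and at time $t$ otherwise. Every walk thus defines a
map $\Z\to\Z$. A subset of $\Z$ is {\it invariant} if it is nonempty and is
mapped into itself by every closed walk at $o$. The next lemma turns a network
into a linear system.

\begin{lemma}\label{network}
For a network with $e$ arcs and $f$ branches, there are an irreducible
singular $M$-matrix with $e+2f$ nonzero off-diagonal entries and Gauss--Seidel
splittings of it, indexed by $\Lambda$, such that a word fails if and only if
it has two disjoint invariant sets.
\end{lemma}

\begin{proof}
In each branch, insert two arcs marked by no letter immediately before one of
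the delays. This changes none of the maps, and it makes the underlying
undirected graph simple. Let $I-A$ be the transition matrix of the simple
random walk on the resulting directed graph.

Fix a letter and reverse all arcs that it does not mark. The tail of each
chosen delay becomes a source inside its branch. Every cycle runs through a
whole branch, so the new orientation has no directed cycle. There is therefore
a linear order in which an original arc $u\to v$ is marked exactly when
$u\prec v$. Use this order for the splitting. The lifts in $G_w$ now follow
the rule for times given above.

The times at which a nonempty closed set contains $o$ form an invariant set.
Conversely, let $S$ and $T$ be disjoint invariant sets. The closed sets
generated by $\{o\}\times S$ and $\{o\}\times T$ are disjoint, because every
node has a path to a node over $o$. Now apply Lemma~\ref{closed}.
\end{proof}

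Both constructions below have a loop of $p$ delays at $o$, for a suitable $p$.
An invariant set then contains all large members of each residue class modulo
$p$ that it meets. We say that a residue $\rho$ {\it moves} if every invariant
set meeting the class $\rho$ also meets the class $\rho+1$. If at most one
residue does not move, all invariant sets meet a common class, and the scheme
is semiconvergent.

\subsection{When the number of splittings may grow}

The idea is to store the digits of a counter in a long path of delays. The
word says which digits are written and which are read, and it fails only if it
runs the counter without error. Writing and reading rely on the following
lemma.

\begin{lemma}\label{program}
Let $g:\Z\to\Z$ be nondecreasing, with $0\le g(t)-t\le d$. Suppose that a path
has arcs $e_0,\dots,e_{d-1}$, and that $w_t$ marks $e_j$ exactly when
$g(t-j)>t$. Then the map of the path is $g$.
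\end{lemma}

\begin{proof}
We show by induction that a walk starting at time $s$ has time
$t=\min\{g(s),s+j\}$ after $j$ arcs. If $g(s)>s+j$, then $g(t-j)=g(s)>t$, so
$e_j$ is marked. Otherwise $t=g(s)$ and $t-j\le s$. Then $g(t-j)\le t$, so
$e_j$ is not marked.
\end{proof}

We can now match the base in Theorem~\ref{upper}.

\begin{theorem}\label{lower}
Let $1<\theta<\varphi^2$. For every sufficiently large $N$, there are an
irreducible singular $M$-matrix with at most $N$ nonzero off-diagonal entries
and a family of $O_\theta(N)$ Gauss--Seidel splittings of it such that all
schemes with at most $\theta^N$ steps are semiconvergent, but some scheme
fails.
\end{theorem}

\begin{proof}
{\it Step 1: digits.} Let $q\ge2$ be even and $p\ge2q$. There are
$\binom{p+q}{2q}$ increasing sequences of $q$ disjoint nonempty intervals in
$[0,p-1]$. Those with the most frequent total cardinality are called
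{\it digits}. Their number $\beta$ is at least $\binom{p+q}{2q}/p$. If
$p\to\infty$ and $q/p\to\delta=1/\sqrt5<1/2$, Stirling's formula gives
\[
\binom{p+q}{2q}^{1/p}\longrightarrow
\frac{1+\delta}{1-\delta}\Big(\frac{1-\delta^2}{4\delta^2}\Big)^{\delta}
=\varphi^2 .
\]
Fix $p$ and $q$ with $\beta^{1/p}>\theta$, and number the digits
$0,\dots,\beta-1$. Implied constants below depend only on $p$ and $q$.

\smallskip
{\it Step 2: letters.} Let $h\ge2$. A {\it record} is a triple $(s,c,y)$
consisting of a position $s\in\Z/h\Z$, a carry $c\in\{0,1\}$ and a digit $y$.
Its {\it output} is the digit $x=y+c\bmod\beta$. The record $(s',c',y')$
{\it follows} it if
\[
s'=s+1,\qquad c'=\chi(s'=0\text{ or }y+c=\beta).
\]
Consider a sequence of records $R_i=(s_i,c_i,y_i)$, $i\in\Z$, each following
the preceding one, with outputs $x_i$. Suppose that
\begin{equation}\label{memory}
y_{i+h}=x_i\quad\text{for all }i.
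\end{equation}
Then, if $s_i=0$, the number $\sum_{j=0}^{h-1}y_{i+j}\beta^j$ increases by one
modulo $\beta^h$ when $i$ is replaced by $i+h$. Running a counter produces
such a sequence, and every such sequence has least period $h\beta^h$.

A {\it letter} is a tuple $a=(r;R_1,R_2,R_3,R_4)$, where $r=r(a)\in[0,p-1]$
and each record follows the preceding one. There are $O(h)$ letters. If
$r<p-1$, the only {\it successor} of $a$ is $(r+1;R_1,R_2,R_3,R_4)$. If
$r=p-1$, its successors are the letters $(0;R_2,R_3,R_4,R_5)$. Thus $a'$ is a
successor of $a$ exactly when the data passed on by $a$ equal the data
inherited by $a'$. Encode the $O(h)$ possible data by distinct subsets of
equal size of a set $\mathcal K$ with $O(\log h)$ elements. This gives sets
$\out(a),\inn(a)\subseteq\mathcal K$ such that
\begin{equation}\label{succ}
a'\text{ is a successor of }a\iff\out(a)\subseteq\inn(a').
\end{equation}
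A word is {\it legal} if $w_{t+1}$ is a successor of $w_t$ for all $t\in\Z$.
After a shift of time, a legal word has the form
\begin{equation}\label{legal}
w_{ip+r}=(r;R_{i-3},R_{i-2},R_{i-1},R_i),\qquad 0\le r<p.
\end{equation}
We shall construct a network whose failing words are exactly the legal words
that satisfy \eqref{memory}.

\smallskip
{\it Step 3: five maps.} Let $B=\{0,2,\dots,2q-2\}\subset\Z/p\Z$. This set
contains no two consecutive residues. For $k=iq+j$ with $0\le j<q$, put
$\tau_k=ip+2j$. Given a sequence of records, let $I_k$ and $J_k$ be the
translates by $ip$ of interval number $j$ of the digits $x_i$ and $y_i$,
respectively. Put
\[
k^-(t)=\max\{k:\min J_k\le t\},\qquad k^+(t)=\min\{k:\max J_k\ge t\}.
\]
For $\tau_k\le t<\tau_{k+1}$, define
\[
\Theta(t)=\tau_{k+2},\quad W^-(t)=\min I_k+p,\quad W^+(t)=\max I_k+p,\quad
Q^{\pm}(t)=\tau_{k^\pm(t)}+2p .
\]
If $ip\le t<(i+1)p$, then
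\begin{equation}\label{range}
iq-1\le k^\pm(t)\le iq+q .
\end{equation}
Each of these five maps $g$ is nondecreasing and satisfies $1\le g(t)-t\le3p$.
Moreover, for $ip\le t<(i+1)p$, the difference $g(t)-t$ depends only on $t-ip$
and $R_i$. The marks prescribed at time $t$ by Lemma~\ref{program}, with
$d=3p$, therefore depend only on the letter \eqref{legal}. We obtain five
branches of $3p$ arcs whose maps are $\Theta$, $W^\pm$ and $Q^\pm$ for every
legal word. The first arc of each branch is a delay, since $g(t)>t$.

\smallskip
{\it Step 4: the network.} Take vertices $o,o_1,o_2$. Join $o$ to $o_1$ by the
two branches $W^\pm$, join $o_1$ to $o_2$ by a branch of $(h-1)p$ delays, and
join $o_2$ to $o$ by the two branches $Q^\pm$. The four resulting closed walks
are the {\it memory walks}. Attach the following loops at $o$.
\begin{enumerate}
\item A loop of $p$ delays, and the loop $\Theta$.
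\item For $1\le i\le p$, a loop $C_i$. It consists of $i$ delays, an arc that
is marked by $a$ exactly when $r(a)-i\notin B$, and $p-i$ delays.
\item For $1\le i\le p$ and $\kappa\in\mathcal K$, a loop $D_{i,\kappa}$. It
consists of $i$ delays, two arcs $e,e'$, and $2p-i-1$ delays. The letter $a$
marks $e$ exactly when $\kappa\in\out(a)$. If $r(a)-i\in B$, it marks $e'$
exactly when $\kappa\notin\out(a)$. If $r(a)-i\notin B$, it marks $e'$ exactly
when $\kappa\notin\inn(a)$.
\end{enumerate}
For every word, with $t=s+i$, we have
\begin{equation}\label{C}
C_i(s)=s+p+\chi\big(r(w_t)-i\notin B\big).
\end{equation}
If $r(w_t)-i$ and $r(w_{t+1})-i-1$ both belong to $B$, then also
\begin{equation}\label{D}
D_{i,\kappa}(s)=s+2p+\chi\big(\kappa\in\out(w_t)\setminus\inn(w_{t+1})\big).
\end{equation}
Indeed, if $\kappa\notin\out(w_t)$, both $e$ and $e'$ are entered at time $t$,
and only $e'$ is marked. If $\kappa\in\out(w_t)$, then $e'$ is entered at time
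$t+1$. As $r(w_{t+1})-i\notin B$, it is marked exactly when
$\kappa\notin\inn(w_{t+1})$.

\smallskip
{\it Step 5: a word that is not legal is semiconvergent.} We show that every
residue $\rho$ modulo $p$ moves. Write each time as $t=s+i$, with
$s\equiv\rho$ and $1\le i\le p$. If $r(w_t)-i\notin B$ for some $t$, this
happens for arbitrarily large $t$ by periodicity, and $\rho$ moves by
\eqref{C}. Otherwise \eqref{D} applies at every $t$. There are arbitrarily
large $t$ for which $w_{t+1}$ is not a successor of $w_t$. So $\rho$ moves by
\eqref{succ} and \eqref{D}.

\smallskip
{\it Step 6: a legal word fails exactly when \eqref{memory} holds.} Suppose
that \eqref{memory} holds. Then $I_k+hp=J_{k+hq}$, so each memory walk sends
$\tau_k$ to $\tau_{k+(h+2)q}$. The loops send $\tau_k$ to $\tau_{k+2}$,
$\tau_{k+q}$ or $\tau_{k+2q}$. Since $q$ is even, the sets
$\{\tau_k:k\text{ even}\}$ and $\{\tau_k:k\text{ odd}\}$ are invariant, and
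the word fails.

Conversely, let the word \eqref{legal} have two disjoint invariant sets. By
\eqref{C}, every residue outside $B$ moves. Each of the two sets therefore
contains some $\tau_k$, and hence also $\tau_{k+2},\tau_{k+4},\dots$. It
follows that one set contains $\tau_k$ for all large even $k$, and the other
for all large odd $k$.

Fix a memory walk. Let $t_k$ be the end of $I_k$ selected by its first branch,
and let the sign $\pm$ be that of its last branch. The walk sends $\tau_k$ to
$\tau_{\mu(k)+(h+2)q}$, where
\[
\mu(k)=k^\pm(t_k+hp)-hq .
\]
The difference $\mu(k)-k$ is even for large $k$ and is periodic, so it is
always even. As $\mu$ is nondecreasing, it must be strictly increasing. Thus
$\mu(k)-k$ is nondecreasing and periodic, hence constant. By \eqref{range},
$\mu(0)\ge-1$ and $\mu(q-1)\le q$. The even constant is therefore zero.

Applying this to all four memory walks gives $k^-(t)=k^+(t)=k+hq$ at both ends
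$t$ of $I_k+hp$. Hence $I_k+hp\subseteq J_{k+hq}$ for all $k$. All digits have
the same total cardinality, so \eqref{memory} follows.

\smallskip
{\it Step 7: size.} The shortest failing word has length $ph\beta^h$.
Lemma~\ref{network} gives a matrix with $ph+O(\log h)$ nonzero off-diagonal
entries and $O(h)$ splittings. We can therefore take $h=N/p-O(\log N)$. Since
$\beta^{1/p}>\theta$, we have $ph\beta^h>\theta^N$ for large $N$.
\end{proof}

Since $\ell_{GS}\le\ell_M$, Theorems~\ref{upper} and \ref{lower} give
\eqref{main}.

\begin{corollary}\label{sharp}
As $N\to\infty$, we have
$\varphi^{2N-o(N)}\le\ell_{GS}(N)\le\ell_M(N)<2\varphi^{2N}$.
\end{corollary}

\subsection{When there are two splittings}

Let $\Lambda=\{a,b\}$. A two-sided infinite sequence {\it avoids} a language
$\mathcal L$ if no word of $\mathcal L$ occurs in consecutive positions of the
sequence. The size of a nondeterministic finite automaton is its number of
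states plus its number of transitions. The next lemma simulates such an
automaton by two Gauss--Seidel splittings.

\begin{lemma}\label{automaton}
Fix an alphabet, and let a nonempty language $\mathcal L$ of nonempty words be
accepted by an automaton of size $\sigma$. One can construct in polynomial
time an irreducible singular $M$-matrix with $O(\sigma)$ nonzero entries and
two Gauss--Seidel splittings of it with the following properties.\\
$(i)$ If a periodic sequence avoids $\mathcal L$, then some scheme fails.\\
$(ii)$ If an $m$-step scheme fails, then a sequence of period at most $m$
avoids $\mathcal L$.
\end{lemma}

\begin{proof}
If the alphabet is $\{1,\dots,d\}$, encode $i$ as $a^ib$. Replace $\mathcal L$
by the language consisting of $bb$, $a^{d+1}$, and the codes of the words of
$\mathcal L$ preceded by $b$. The sequences avoiding the new language are
exactly the codes of those avoiding the old one, up to a shift. Next replace
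$\mathcal L$ by the words of even length in
$\mathcal L\cup\mathcal L\{a,b\}$, which does not change the avoiding
sequences. These operations multiply the size by a constant. We may thus
assume that $\mathcal L$ consists of words of even length over $\{a,b\}$, and
that every state lies on an accepting path.

Write $\dl$ for a delay, $\mathsf a$ for an arc marked only by $a$, and
$\mathsf b$ for an arc marked only by $b$. Replace each transition labelled
$a$ by the branch $\mathsf a\dl^3$, and each transition labelled $b$ by
$\mathsf b\dl^2\mathsf b\dl$. Join a new vertex $o$ to each initial state by
$\dl$, and each final state to $o$ by $\dl^8$. At $o$ attach the loops
\begin{equation}\label{loops}
\dl^8,\qquad \dl^i\,\mathsf b\,\dl^{8-i}\quad(i=0,3,4,7),\qquad
\dl^i\,\mathsf a\,\dl^{8-i}\quad(i=2,6).
\end{equation}
Apply Lemma~\ref{network} to this network.

Call a time $s$ {\it aligned} if, for some sequence $(z_j)$,
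\[
w_{s+4j}\,w_{s+4j+1}\,w_{s+4j+2}\,w_{s+4j+3}=a\,z_j\,b\,a
\qquad\text{for all }j\in\Z .
\]
This pattern conflicts with its shifts by $1$, $2$ and $3$. So the aligned
times, if there are any, form one class modulo $4$. The loops \eqref{loops}
send an aligned time $s$ to $s+8$. They also show that every residue modulo
$8$ that is not aligned moves. A word without aligned times is therefore
semiconvergent.

Suppose now that $0$ is aligned. Following the arcs shows that the branch of a
transition labelled $x\in\{a,b\}$ acts by
\[
4j\mapsto4j+4,\qquad 4j+1\mapsto4j+4+\chi(z_j=x).
\]
The closed walk through an accepting path for the word $v$ therefore acts by
\[
4j\mapsto4j+4|v|+8+\chi\big(v=z_j\cdots z_{j+|v|-1}\big).
\]
Here $4|v|$ is divisible by $8$. If $(z_j)$ avoids $\mathcal L$, the sets
$8\Z$ and $8\Z+4$ are invariant, and $w$ fails. Otherwise at least one of the
residues $0$ and $4$ moves. Then at most one residue does not move, and $w$ is
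semiconvergent. Finally, $m$ is divisible by $4$ and $(z_j)$ has period $m/4$.
This proves $(i)$ and $(ii)$.
\end{proof}

We combine this lemma with the technique of Meyer and Stockmeyer \cite{ms}, in
which a small automaton detects the errors in a long computation.

\begin{theorem}\label{two}
$(i)$ There is a constant $c>1$ such that, for all large $N$, some irreducible
singular $M$-matrix with at most $N$ nonzero off-diagonal entries has two
Gauss--Seidel splittings for which a failing scheme exists, and every failing
scheme has more than $c^N$ steps.\\
$(ii)$ Given a rational irreducible singular $M$-matrix and two orders of its
unknowns, it is PSPACE-complete to decide whether all schemes formed from the
two Gauss--Seidel splittings are semiconvergent.
\end{theorem}

\begin{proof}
$(i)$ Let $\Sigma=\{0,1,\diamond\}$, and let $\mathcal L_k$ be the union of
\[
\{0,1\}^{k+1},\qquad \diamond\{0,1\}^j\diamond,\qquad
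\diamond1^*x\,\Sigma^k x,\qquad 0\{0,1\}^*x\,\Sigma^k\bar x,
\]
where $0\le j<k$, $x\in\{0,1\}$ and $\bar x=1-x$. It is accepted by an
automaton of size $O(k)$. A sequence avoids the first two families exactly
when it is a list of $k$-bit numbers separated by $\diamond$. Read each number
with its least significant bit first. Avoiding the last two families then
means that a bit changes in the next number exactly when all lower bits are
$1$. The avoiding sequences are thus the runs of a counter modulo $2^k$, and
they have least period $(k+1)2^k$. Now apply Lemma~\ref{automaton}.

$(ii)$ Failure depends only on the zero pattern of $\cH$. One can guess a
failing word letter by letter while storing only the pattern of the current
product. The problem is therefore in PSPACE, by Savitch's theorem that
nondeterministic and deterministic polynomial space coincide \cite{savitch}.

It is PSPACE-complete to decide whether a nondeterministic automaton
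$\mathcal B$ accepts every word over $\{a,b\}$ \cite{ms}. If $\mathcal B$ has
$k$ states and rejects some word, the subset construction shows that it
rejects one of length less than $2^k$. Use the alphabet
$\Sigma\times\{a,b,\square\}$, regarded as two tracks, and forbid
\begin{enumerate}
\item every word whose first track is in $\mathcal L_k$;
\item every word with first track $\diamond1^k$ followed by one symbol whose
second track is not $\square$;
\item every word with first track $\diamond0^k$ followed by a word with second
track $v\square$, where $\mathcal B$ accepts $v$.
\end{enumerate}
An automaton for these words can be built in polynomial time. In an avoiding
sequence the first track is the counter, and the second contains $\square$ in
every period of the counter. The word on the second track between the end of
$\diamond0^k$ and the next $\square$ is rejected by $\mathcal B$. Conversely,
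write a rejected word of length less than $2^k$ on the second track after each
$\diamond0^k$, and fill the rest of that track with $\square$. This gives a
periodic avoiding sequence. By Lemma~\ref{automaton}, all schemes are
semiconvergent if and only if $\mathcal B$ accepts every word.
\end{proof}

\section{Conclusion}

For irreducible singular $M$-matrices, semiconvergence need not pass from
single-step and two-step Gauss--Seidel schemes to three-step schemes
(Example~\ref{seven}), and no fixed number of steps is enough. With at most
$N$ nonzero off-diagonal entries, the number of steps to be tested in the
worst case is $\varphi^{2N+o(N)}$ for Gauss--Seidel splittings and
$M$-splittings (Corollary~\ref{sharp}), and $3^{N+o(N)}$ for weak regular
splittings of type I (Theorem~\ref{weak}). For two Gauss--Seidel splittings it
is still exponential, and no polynomial-time criterion decides the
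semiconvergence of all their schemes unless $\mathrm P=\mathrm{PSPACE}$
(Theorem~\ref{two}). For $M$-splittings, a symmetric zero pattern removes the
difficulty (Theorem~\ref{symm}).

Two related growth rates are not determined here. One is the rate for all
regular splittings. The other is the rate for $M$-splittings when size is
measured by the order $n$ instead of $N$. Theorems~\ref{chjthm} and
\ref{lower} place both between $\varphi^2$ and $3$.

\end{document}
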